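# Charge-Balanced Control of Nonlinear Systems: Stabilizability, Universal Pulses, and a Strength–Duration Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Electrical stimulation of neural tissue must withdraw all injected charge within every cycle. The effect of this constraint on control is understood for discrete-time linear systems, but tasks such as terminating tonic spiking are nonlinear and global. This article studies continuous-time nonlinear systems with additive inputs. We first give necessary and sufficient conditions for global charge-balanced stabilizability when the current is not bounded. The conditions do not depend on the cycle length $T$, and charge balance adds only one obstruction, which is local. We then show that, for a single electrode, every balanced input can be replaced by rectangular biphasic pulses with an interphase gap that obey the same current limit. The replacement does not use the model. For a fixed product of current limit and cycle length, it changes the states at cycle boundaries by $O(\sqrt T)$ on bounded time intervals. These pulses form the smallest closed family of waveforms able to reproduce all others as $T\to0$. Next, for a stabilizable, nonsingular linearization, we prove that the least balanced current that moves the system from another attractor to rest is of order $1+1/T$, whenever some input does so. Finally, we prove global charge-balanced stabilizability of the Hodgkin–Huxley neuron with a unique equilibrium.

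## 1 Introduction

Electrical neuromodulation aims to move neural activity from a pathological regime, such as a seizure, to a healthy one. To protect tissue and electrodes, the net charge of each stimulation cycle must be zero. Within this constraint the designer chooses a cycle length, an amplitude and a waveform, usually without a reliable model of the tissue.

Ruan et al. (2026), extending Qin et al. (2025), characterized controllability and stabilizability of discrete-time linear systems under this constraint. They found two obstructions caused by charge balance: an eigenvalue at $1$, and a resonance between the spectrum and the cycle length. They also observed in simulation that a balanced controller suppresses spiking in the Hodgkin–Huxley model, and left continuous-time and nonlinear systems for future work. A linearization cannot explain that observation, because spiking takes place far from equilibrium.

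This article asks: *What can charge-balanced inputs achieve in a nonlinear system, with which waveforms, and at what current?*

**Related Work.** Charge-balanced optimal control is well developed for phase models of neurons (Dasanayake and Li, 2011; Nabi and Moehlis, 2012), where bang-off-bang waveforms solve particular problems (Pyragas et al., 2018). Zhao and Qin (2026) enlarge the basin of a planar seizure model with zero-mean feedback gains, and leave exact balance open. Prescribed periodic forcing has been analyzed in neuron models (Cerpa et al., 2024) and near folds (Zhu et al., 2014). The strength–duration law originates in experiments on excitation by single pulses (Weiss, 1901), and approximate formulas exist for excitable media (Bezekci and Biktashev, 2016). These results concern particular models, objectives or waveforms.

Several of our tools are classical. Treating the charge as the control is the transformation of Goh (1966). A fast signal acts through its amplitude distribution, as in dither theory (Zames and Shneydor, 1976). Our half-space condition resembles that of Niţică and Pollicott (2005) for extensions of hyperbolic maps. Our frequency test adapts the $\Pi$-test of periodic control (Bittanti et al., 1973) and is related to quadratic obstructions to controllability (Beauchard and Marbach, 2018). The pulse decomposition is analogous to the representation of unimodal laws by Khintchine (1938). The pulse selection combines Maurey's averaging argument (Pisier, 1981) with the idea of sum-up rounding (Sager et al., 2012).

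**Contribution.** For systems $\dot x=f(x)+Bu$, the contributions are fivefold:

(i) We characterize global charge-balanced stabilizability without a current bound. The only obstruction added by charge balance is a local one, which we call rectification (Theorem 1).

(ii) For a stabilizable linearization, we show that rectification requires a singular Jacobian. With one electrode, a frequency test then decides it outside a borderline case (Corollary 1 and Theorem 2).

(iii) For one electrode and short cycles, we prove that gapped biphasic pulses reproduce the effect of every balanced waveform under the same current limit. None of these pulses is redundant (Theorem 3).

(iv) For a stabilizable, nonsingular linearization, we prove a strength–duration law. For one electrode and bounded reachable sets, we identify its sharp short-cycle constant over bounded times and show that gapped pulses attain it (Theorems 4 and 5).

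(v) We prove global stabilizability of conductance-based neurons at every equilibrium where the net steady-state current changes sign. When its slope is positive, we give a semiglobal feedback that uses one voltage sample per cycle (Theorem 6).

Section 2 formulates the problem. Sections 3, 4 and 5 treat stabilizability, waveforms and current thresholds. Section 6 applies the results to neurons, and Section 7 concludes.

**Notation:** $|\cdot|$ denotes the Euclidean norm and the norms it induces. The $\varepsilon$-ball is $\{|x|\le\varepsilon\}$, and $\operatorname{Leb}$ is Lebesgue measure. The positive constant $C$ may change from line to line. For one electrode ($m=1$) we write $b$ for $B$.

## 2 Problem formulation

Consider the system
$$\dot x=f(x)+Bu,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
where $f$ is $C^2$, $f(0)=0$, and $B$ has full column rank. Let $A:=Df(0)$. Inputs are measurable and locally bounded. The *charge* of an input is $q(t):=\int_0^tu(s)\,ds$. An input *drives $x_0$ to rest* if the solution from $x_0$ exists for all $t\ge0$ and tends to $0$.

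**Assumption 1** (Charge balance). For a cycle length $T>0$, the stimulation satisfies
$$q(pT)=0,\qquad p=0,1,2,\dots.\tag{2}$$

Inputs satisfying (2) are called *$T$-balanced*. We compare them with arbitrary inputs, so balance is always stated explicitly. For any input, the variable $z:=x-Bq$ obeys
$$\dot z=f(z+Bq).\tag{3}$$
For a $T$-balanced input, $z$ and $x$ agree at every cycle boundary.

Our goals are to determine when (1) can be stabilized under (2), which waveforms are needed, and how large the current must be.

## 3 Stabilizability with charge-balanced inputs

**Definition 1** (Charge-balanced stabilizability and controllability). System (1) is *$T$-charge-balanced stabilizable* ($T$-CBS) if:

- every $x_0$ is driven to rest by some $T$-balanced input; and
- for every $\varepsilon>0$ and all sufficiently small $x_0$, this input can be chosen to keep $x$ in the $\varepsilon$-ball.

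It is *$T$-charge-balanced controllable* ($T$-CBC) if, for all $x_0,x_f$, some $T$-balanced input gives $x(NT)=x_f$ for some integer $N\ge1$.

To describe stabilization without the constraint, let
$$\rho(x_0):=\inf\Big\{\sup_{t\ge0}\max\{|x(t)|,|q(t)|\}:\ u\text{ drives }x_0\text{ to rest}\Big\}.$$

**Definition 2** (Rectification). An *$\varepsilon$-loop* is a trajectory with $x(0)=0$ such that $|x|,|q|\le\varepsilon$ at all times, $x(t)\to0$, and $q(t)$ converges. The limit of $q$ is its *net charge*. System (1) is *rectifying* if there are $\varepsilon>0$ and $\lambda\ne0$ such that every $\varepsilon$-loop has a net charge $c$ with $\lambda^\top c\le0$.

Thus a rectifying system cannot absorb net charge of one polarity through small excursions from rest.

**Theorem 1** (Stabilizability). *Let $T>0$. System (1) is $T$-CBS if and only if*

*(i) every state can be driven to rest by some input, and $\rho(x_0)\to0$ as $x_0\to0$; and*

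*(ii) the system is not rectifying.*

Condition (i) is stabilizability without charge balance. Its second part holds whenever $(A,B)$ is stabilizable. Condition (ii) depends only on $f$ near the origin, so charge balance creates no global obstruction. Neither condition involves $T$. In particular, the spectral resonance of the discrete-time theory has no counterpart when the waveform is free.

### 3.1 Intermediate results

The following lemmas are proved in Appendix A. The first balances an arbitrary input by briefly withdrawing the charge at each cycle boundary. For $0<\theta\le1/2$, let
$$\chi(t):=\min\Big\{1,\ \frac{\operatorname{dist}(t,T\mathbb Z)}{\theta\min\{T,1\}}\Big\}.\tag{4}$$

**Lemma 1** (Balancing). *Let $x$ be a trajectory on $[0,H]$ with input $u$ and charge $q$. The input $\hat u$ with charge $\chi q$ is $T$-balanced, and $|\hat u|\le|u|+\theta^{-1}\max\{1,1/T\}|q|$. There are $C,\theta_0>0$, independent of $T$, such that for $\theta\le\theta_0$ its trajectory $\hat x$ from $x(0)$ satisfies*
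$$|\hat x-x+(1-\chi)Bq|\le C\theta\quad\text{on }[0,H].$$

The second lemma repays the charge of a large maneuver with many small loops.

**Lemma 2** (Repayment). *Suppose that (1) is not rectifying and that some input drives $x_0$ to rest with $|x|,|q|\le R$. Let $C_0:=3+(m+2)|B|$. For every $\varepsilon>0$ there are $N\ge1$ and a $T$-balanced input whose trajectory from $x_0$ satisfies*
$$|x|\le C_0(R+\varepsilon)\ \text{ on }[0,NT],\qquad |x(NT)|\le C_0\varepsilon.$$

### 3.2 Proof of Theorem 1

*Sufficiency.* Let $x_0$ be a state that can be driven to rest. Then $\rho(x_0)<\infty$, because $x_0$ can be steered in finite time into a neighborhood of $0$ on which $\rho<1$. Choose $R_0>\rho(x_0)$ and set $R_k:=2^{-k}R_0$.

Suppose that a state with $\rho<R_k$ has been reached at a cycle boundary. Choose $\varepsilon\le R_k$ so small that $\rho<R_{k+1}$ on the $C_0\varepsilon$-ball. Lemma 2 leads in a whole number of cycles to a state with $\rho<R_{k+1}$, while keeping $|x|\le2C_0R_k$. Concatenating these inputs drives $x_0$ to rest with $|x|\le2C_0R_0$. Since $R_0$ can be taken small when $x_0$ is small, the system is $T$-CBS.

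*Necessity.* For a balanced input and $t\in[pT,(p+1)T]$,
$$Bq(t)=x(t)-x(pT)-\int_{pT}^tf(x)\,ds.$$
Since $B$ is injective, $q$ is uniformly small when $x$ is, and $x\to0$ implies $q\to0$. This proves (i).

For (ii), fix $\varepsilon>0$ and a small $c\in\mathbb R^m$. Apply $u=c$ on $[0,1]$, starting at the origin. Then restart the clock and apply a balanced input from Definition 1. If $c$ is small enough, the result is an $\varepsilon$-loop with net charge $c$. The net charges therefore fill a neighborhood of $0$. $\square$

### 3.3 Deciding rectification

The results of this subsection are also proved in Appendix A.

**Corollary 1** (Nonsingular equilibria). *Suppose that $(A,B)$ is stabilizable and $A$ is invertible. Then (1) is not rectifying, and for every $T>0$:*

*(i) every state that can be driven to rest can be driven to rest by a $T$-balanced input, and (1) is $T$-CBS if this covers all states;*

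*(ii) if $(A,B)$ is controllable, then (1) is $T$-CBC if and only if it is controllable without the constraint.*

Now let $m=1$, let $(A,b)$ be stabilizable, and let $A$ be singular, as at a fold. There is a unique $\phi$ with $\phi^\top A=0$ and $\phi^\top b=1$. Let $S$ be the Hessian of $\phi^\top f$ at $0$. By the PBH test, for each real $\omega$ the set $\{\xi\in\mathbb C^n:(\mathrm i\omega I-A)\xi\in\mathbb Cb\}$ is a complex line. Let $\xi_\omega$ be a unit vector on it, let $\xi_\infty:=b/|b|$, and define
$$\Pi(\omega):=\xi_\omega^*S\xi_\omega,\qquad\omega\in[0,\infty].\tag{5}$$

**Theorem 2** (One electrode). *Let $m=1$, let $(A,b)$ be stabilizable, and let $T>0$. The following are equivalent:*

*(a) system (1) is not rectifying;*

*(b) for every $\varepsilon>0$, the total charges of trajectory segments lying in the $\varepsilon$-ball are unbounded above and below;*

*(c) for every $\varepsilon>0$ and every sufficiently small constant drive $d\in\mathbb R$, some $T$-balanced input keeps the solution of $\dot x=f(x)+b(d+u)$, $x(0)=0$, in the $\varepsilon$-ball forever.*

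*If $A$ is singular, these properties hold when $\Pi$ takes both signs, and fail when $\Pi$ has no zero on $[0,\infty]$.*

Property (c) says that balanced stimulation can hold the system near rest even after an extra drive has pushed it through a fold and removed the equilibrium.

**Example 1.** Consider
$$\dot x_1=\alpha x_1^2+(1-\alpha)x_1x_2+u,\qquad\dot x_2=x_1-x_2.$$
The linearization and the curve of forced equilibria do not depend on $\alpha$. Canceling the quadratic terms by feedback shows that Condition (i) of Theorem 1 holds. Here $\Pi(\omega)$ has the sign of $(1+\alpha\omega^2)/(1+\omega^2)$. The system is therefore $T$-CBS for every $T$ if $\alpha<0$, and for no $T$ if $\alpha>0$. Its linearization is never $T$-CBS.

## 4 Universal charge-balanced waveforms

In this section $m=1$, and the current is limited by $|u|\le U:=2Q/T$. Thus $Q$ is the largest charge that a balanced cycle can hold. Let $\Psi_Q$ be the set of $2Q$-Lipschitz functions $\psi$ on $[0,1]$ with $\psi(0)=\psi(1)=0$. Balanced inputs under this limit correspond exactly to sequences of *waveforms* $\psi_p(s):=q((p+s)T)$ in $\Psi_Q$.

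**Definition 3** (Gapped pulse). For $|a|\le Q$, the *gapped pulse* with charge $a$ is
$$\pi_a(s):=\operatorname{sgn}(a)\min\{2Qs,\ 2Q(1-s),\ |a|\}.$$

Its current equals $\operatorname{sgn}(a)U$ during the first $|a|/U$ time units of the cycle, the opposite value during the last $|a|/U$, and zero in between.

**Definition 4** (Universal family). A family $\mathcal W\subseteq\Psi_Q$ is *universal* if the following holds for every single-input system (1) with $f,Df,D^2f$ bounded, every $x_0$, and all $H,\eta>0$. For all sufficiently small $T$, each sequence in $\Psi_Q$ can be replaced by a sequence in $\mathcal W$ so that $x(pT)$ changes by at most $\eta$ whenever $pT\le H$.

This definition allows the replacement to depend on the system. For gapped pulses, one rule serves all systems. Define
$$G_\psi(r):=\operatorname{sgn}(r)\,\frac{\operatorname{Leb}\{s:\psi(s)/r>1\}}{1-|r|/Q},\qquad0<|r|<Q.\tag{6}$$
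For a gapped pulse, $G_{\pi_a}$ equals $\operatorname{sgn}(a)$ strictly between $0$ and $a$, and vanishes elsewhere. Given $\psi_0,\psi_1,\dots$, set $E_0:=0$ and select
$$a_p\in\operatorname*{arg\,min}_{a\in[\min\psi_p,\,\max\psi_p]}\|E_p+G_{\pi_a}-G_{\psi_p}\|_{L^2(-Q,Q)},\qquad E_{p+1}:=E_p+G_{\pi_{a_p}}-G_{\psi_p}.\tag{7}$$

**Theorem 3** (Universal pulses). *Let $u$ be $T$-balanced with $|u|\le2Q/T$, and let $\hat u$ be the train of gapped pulses selected by (7). Then,*

*(i) in each cycle the peak charge of $\hat u$ is at most that of $u$, and for every $N$,*
$$\int_0^{NT}|\hat u|\,dt\le\int_0^{NT}|u|\,dt+2Q\sqrt{2N};$$

*(ii) for every system with $|f|\le M$, $|Df|\le L$ and $|D^2f|\le L'$, the trajectories from a common initial state satisfy*
$$|\hat x(NT)-x(NT)|\le e^{LH}\Big(|b|Q(L+L'MH)\sqrt{2HT}+LMHT\Big)\quad\text{for }NT\le H;\tag{8}$$

*(iii) a family $\mathcal W\subseteq\Psi_Q$ is universal if and only if its uniform closure contains $\pi_a$ for every $|a|\le Q$.*

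The bound (8) does not involve the dimension. It extends to every $C^2$ field for small $T$. Indeed, if $|x|\le R$ on $[0,H]$, cut $f$ off outside the ball of radius $R+|b|Q+1$. By (8), $\hat x$ also stays in that ball when $T$ is small.

Hence, as cycles become short, multiphasic, asymmetric and smooth waveforms offer no additional control authority under a current limit. Conversely, part (iii) shows that no single shape with adjustable amplitude is universal. Neither is the class of zero-order-hold inputs with a fixed number of equal phases.

### 4.1 Intermediate results

Writing $g(\psi(s))-g(0)$ as an integral of $g'$ and using Fubini's theorem gives, for every $C^1$ function $g$,
$$\int_0^1g(\psi(s))\,ds=g(0)+\int_{-Q}^Q\Big(1-\frac{|r|}Q\Big)g'(r)\,G_\psi(r)\,dr.\tag{9}$$
The key fact is that the charge distribution of any admissible waveform is an exact mixture of those of gapped pulses.

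**Lemma 3** (Pulse decomposition). *For every $\psi\in\Psi_Q$ there is a probability measure $\nu_\psi$ on $[\min\psi,\max\psi]$ such that*
$$G_\psi=\int G_{\pi_a}\,d\nu_\psi(a).$$
*Moreover, $2\|G_\psi\|_{L^1}\le\int_0^1|\psi'|\,ds$. If $\nu_\psi$ is the point mass at some $a\ne0$, then $\psi=\pi_a$.*

The proof is given in Appendix B. We also need the averaged field
$$\bar f(z,\psi):=\int_0^1f(z+b\psi(s))\,ds.$$
Under the bounds of Theorem 3(ii), equation (3) gives $|z(t)-z(pT)|\le M(t-pT)$, and therefore
$$\big|x((p+1)T)-x(pT)-T\bar f(x(pT),\psi_p)\big|\le\tfrac12LMT^2.\tag{10}$$

### 4.2 Proof of Theorem 3

*Part (i).* The minimum in (7) exists because $a\mapsto G_{\pi_a}$ is continuous in $L^2$. The squared minimum is at most the $\nu_{\psi_p}$-average of the squared norm. By Lemma 3, the cross term with $E_p$ averages to zero. Since $\|G_{\pi_a}\|_{L^2}^2=|a|\le Q$,
$$\|E_{p+1}\|_{L^2}^2\le\|E_p\|_{L^2}^2+\int\|G_{\pi_a}-G_{\psi_p}\|_{L^2}^2\,d\nu_{\psi_p}(a)\le\|E_p\|_{L^2}^2+Q.$$
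The Cauchy–Schwarz inequality now gives
$$\|E_p\|_{L^1}\le Q\sqrt{2p}.\tag{11}$$
The claim about peak charge follows from the range of $a$ in (7). Finally,
$$\int_0^{NT}|\hat u|\,dt=2\sum_{p<N}|a_p|=2\sum_{p<N}\|G_{\psi_p}\|_{L^1}+2\int_{-Q}^Q\operatorname{sgn}(r)E_N(r)\,dr.$$
Lemma 3 and (11) bound the two terms on the right.

*Part (ii).* Write $x_p:=x(pT)$ and $e_p:=|\hat x(pT)-x_p|$. Set
$$k_p(r):=(1-|r|/Q)\,Df(x_p+rb)\,b.$$
Then $|k_p|\le L|b|$ and $|k_p-k_{p-1}|\le L'|b|MT$. By (9) and summation by parts,
$$\sum_{p<N}\big[\bar f(x_p,\pi_{a_p})-\bar f(x_p,\psi_p)\big]=\int k_{N-1}E_N\,dr-\sum_{p=1}^{N-1}\int(k_p-k_{p-1})E_p\,dr.$$
By (11), the norm of this sum is at most $|b|Q(L+L'MH)\sqrt{2N}$. Since $\bar f$ is $L$-Lipschitz in $z$, summing (10) for both trajectories yields
$$e_N\le LT\sum_{p<N}e_p+|b|Q(L+L'MH)\sqrt{2HT}+LMHT.$$
The discrete Gronwall inequality gives (8).

*Part (iii), sufficiency.* Apply (ii), and then replace each $\pi_{a_p}$ by a member of $\mathcal W$ within uniform distance $\delta$. By (3) and Gronwall's inequality, the additional error is at most $\delta L|b|He^{LH}$, and $\delta$ is arbitrary.

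*Part (iii), necessity.* Suppose that $\pi_a\notin\overline{\mathcal W}$. This is an open condition on $a$, so we may assume $0<|a|<Q$. Choose a smooth $\zeta:\mathbb R\to[0,1]$ that is compactly supported in $\{0<|r|<Q\}$ and equals $1$ only at $a$. Define
$$g(r):=\int_0^r\frac{\zeta'(s)}{1-|s|/Q}\,ds.$$
This function is smooth and bounded, with bounded derivatives. By (9) and Lemma 3,
$$\int_0^1g(\psi(s))\,ds=\int\zeta\,d\nu_\psi\le1,$$
with equality exactly when $\psi=\pi_a$. The left side is continuous in $\psi$, and $\overline{\mathcal W}$ is compact by the Arzelà–Ascoli theorem. So the left side is at most $1-\delta$ on $\mathcal W$, for some $\delta>0$.

Consider $\dot x_1=u$, $\dot x_2=g(x_1)$ with $x(0)=0$. Repeating $\pi_a$ gives $x_2(NT)=NT$. Every sequence in $\mathcal W$ gives $x_2(NT)\le(1-\delta)NT$. Hence $\mathcal W$ is not universal. $\square$

## 5 Current thresholds with charge-balanced inputs

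Fix $x_0$. Let $U_0$ be the infimum of $\|u\|_\infty$ over all inputs that drive $x_0$ to rest, and let $U(T)$ be the same infimum over $T$-balanced inputs. The results of this section are proved in Appendix C.

**Theorem 4** (Strength–duration law). *Suppose that $(A,B)$ is stabilizable, $A$ is invertible, and $x_0$ can be driven to rest. Then $U_0<\infty$, and*

*(i) for every $\eta>0$ there is $C$ such that $U_0\le U(T)\le U_0+\eta+C/T$ for all $T>0$;*

*(ii) if $x_0$ lies in the basin of an asymptotically stable compact invariant set of $\dot x=f(x)$ that does not contain $0$, there are $c_1,c_2>0$ such that*
$$c_1\Big(1+\frac1T\Big)\le U(T)\le c_2\Big(1+\frac1T\Big)\qquad\text{for all }T>0.\tag{12}$$

Thus the extra current required by charge balance tends to zero for long cycles. Estimate (12) has the form of Weiss's law, with the cycle length in place of the pulse duration.

For $m=1$ we can identify the short-cycle constant. Consider the averaged pulse system
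$$\dot z=\bar f(z,\pi_a)=\Big(1-\frac{|a|}Q\Big)f(z+ab)+\frac{|a|}Q\int_0^1f(z+sab)\,ds,\qquad|a(t)|\le Q,\tag{13}$$
with measurable control $a$. It has one bounded input and no balance constraint. Let $Q_0$ be the infimum of all $Q>0$ for which trajectories of (13) from $x_0$ come arbitrarily close to $0$.

**Theorem 5** (Sharp threshold). *Let $m=1$, let $(A,b)$ be stabilizable with $A$ invertible, and suppose that $x_0$ can be driven to rest. Assume that, for all $Q,H>0$, the solutions of (3) from $x_0$ with $|q|\le Q$ exist and are uniformly bounded on $[0,H]$. Then $Q_0<\infty$, and $Q_0>0$ in the situation of Theorem 4(ii). Moreover,*

*(i) if $Q>Q_0$, there are $C,\gamma,T_0>0$ such that, for every $T\le T_0$, some train of gapped pulses of amplitude $2Q/T$ gives $|x(t)|\le Ce^{-\gamma t}$ for all $t\ge0$;*

*(ii) if $0<Q<Q_0$, there is $r>0$ such that, for every $H$ and all sufficiently small $T$, every $T$-balanced input with $|u|\le2Q/T$ gives $|x(pT)|\ge r$ whenever $pT\le H$.*

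Near the origin, the pulses in (i) are generated by a linear cycle-wise feedback.

**Lemma 4** (Cycle-wise pulse feedback). *Let $A+AbK$ be Hurwitz and let $Q_1>0$. There are $r,T_0,C,\gamma>0$ such that, for $Q\ge Q_1$, $T\le T_0$ and $|x(0)|\le r$, the gapped pulses with $a_p=Kx(pT)$ satisfy $|a_p|\le Q$ and give $|x(t)|\le Ce^{-\gamma t}|x(0)|$.*

## 6 Application to Hodgkin–Huxley control

Consider the conductance-based neuron
$$C_m\dot V=I_{\rm app}+u-I_{\rm ion}(V,w),\qquad\dot w_j=\alpha_j(V)(1-w_j)-\beta_j(V)w_j,\quad j=1,\dots,k,\tag{14}$$
where all functions are $C^2$ and $C_m,\alpha_j,\beta_j>0$. Define
$$w_{\infty,j}:=\frac{\alpha_j}{\alpha_j+\beta_j},\qquad J(V):=I_{\rm ion}(V,w_\infty(V))-I_{\rm app}.$$
The equilibria are the states $x_{\rm e}=(V_{\rm e},w_\infty(V_{\rm e}))$ with $J(V_{\rm e})=0$. We take one of them as the origin.

**Theorem 6** (Suppression of spiking).

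*(i) If $J$ takes both signs in every neighborhood of $V_{\rm e}$, then (14) is $T$-CBS at $x_{\rm e}$ for every $T>0$.*

*(ii) Suppose that $J'(V_{\rm e})>0$, and let $R>0$. For every sufficiently small $\kappa>0$ there are $Q_1,T_1>0$ with the following property. For $Q\ge Q_1$ and $T\le T_1$, the gapped pulses of amplitude $2Q/T$ with*
$$a_p=-(1-\kappa)\,C_m\,\big(V(pT)-V_{\rm e}\big)\tag{15}$$
*satisfy $|a_p|\le Q$ and drive every state with $|V-V_{\rm e}|\le R$ and $w\in[0,1]^k$ exponentially to $x_{\rm e}$.*

The proof is given in Appendix C. Feedback (15) needs no measurement of the gating variables. During the gaps it makes the membrane behave as if its capacitance were $C_m/\kappa$, in the spirit of the capacitance clamp of Pfeiffer et al. (2022).

For the Hodgkin–Huxley model, $J(V)\to\pm\infty$ as $V\to\pm\infty$, so (i) applies whenever the equilibrium is unique. This covers the tonically spiking neuron simulated by Ruan et al. (2026), with $I_{\rm app}=20\ \mu\text{A/cm}^2$ and $V_{\rm e}\approx-56.59$ mV. Numerical evaluation gives $J'(V_{\rm e})\approx4.1\ \text{mS/cm}^2$ there, so (ii) applies as well. Theorem 6 does not certify their particular saturated controller or its current limit.

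## 7 Conclusion

This article showed that, for nonlinear systems with additive inputs and no current bound, charge balance obstructs global stabilization only through local rectification. At a nonsingular equilibrium with stabilizable linearization, that obstruction is absent, and the current needed to leave another attractor follows a strength–duration law. For one electrode and short cycles, gapped biphasic pulses form the smallest closed universal family of waveforms. Open questions include the universal families for several electrodes, the optimal rate in (8), and the case in which $\Pi$ vanishes without changing sign.

## Appendix A Proofs in Section 3

**Proof of Lemma 1:** Balance and the bound on $\hat u=\chi u+\dot\chi q$ follow from (4). The function $1-\chi$ consists of triangles of area $\theta\min\{T,1\}$ centered on $T\mathbb Z$. Hence $\int_0^H(1-\chi)\,dt\le\theta(H+1)$.

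Let $\bar q:=\max|q|$, and let $L$ be a Lipschitz constant of $f$ on the ball of radius $\max|z|+|B|\bar q+1$. Put $\hat z:=\hat x-\chi Bq$. As long as $|\hat z-z|\le1$, equation (3) and Gronwall's inequality give
$$|\hat z-z|\le L|B|\bar q\,\theta(H+1)e^{LH}.$$
For small $\theta$ this holds on all of $[0,H]$. Finally, $\hat z-z=\hat x-x+(1-\chi)Bq$. $\square$

**Proof of Lemma 2:** *Step 1: choosing the loops.* The net charges of $\varepsilon$-loops lie in no closed half-space through $0$, so the convex cone they generate is $\mathbb R^m$. Finitely many of them, $c_1,\dots,c_l$, already generate it, and $|c_j|\le\varepsilon$.

By Carathéodory's theorem, every $c$ with $|c|\le R$ can be written as $\sum_j\tau_jc_j$ with $\tau_j\ge0$, using only linearly independent $c_j$. So at most $m$ coefficients are nonzero, and they are bounded uniformly in $c$. As $s$ increases from $0$ to $1$, the sum $\sum_j\lfloor s\tau_j\rfloor c_j$ grows by one $c_j$ at a time, with ties ordered arbitrarily. This defines a finite list of loops. Its partial sums lie within $m\varepsilon$ of the segment $[0,c]$, and its total lies within $m\varepsilon$ of $c$. Only finitely many lists occur.

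*Step 2: executing a list.* Choose a neighborhood of $0$ from which the unforced motion stays in the $\varepsilon$-ball for time $T$. Truncate the input of the last loop at a time when the loop is in the interior of this neighborhood. By continuous dependence, the truncated input leads into that neighborhood from all initial states near $0$, while keeping $|x|\le2\varepsilon$. Truncate the preceding loop so that it ends in the interior of this set of initial states, and continue backward. Take all truncation times so large that the total error in the net charges is at most $\varepsilon$. Since there are finitely many lists, there is $\delta>0$ such that each can be executed in this way from every point of the $\delta$-ball.

*Step 3: balancing.* Follow the given input until a time $t_1>0$ with $|x(t_1)|\le\delta$. Execute the list for $c=-q(t_1)$. Then set $u=0$ until the next cycle boundary $NT$. Along the way,
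$$|x|\le\max\{R,2\varepsilon\},\qquad|q|\le R+(m+2)\varepsilon.$$
At the end, $|x|\le\varepsilon$ and $|q|\le(m+1)\varepsilon$. Lemma 1 with $C\theta\le\varepsilon$ gives the required input. $\square$

The remaining proofs use a standard tracking estimate.

**Lemma 5** (Tracking). *Let $A+BF$ be Hurwitz. There is $C_1$ such that the following holds for all small $\delta$ and all $t_1\ge0$. Let $\bar x$ be a trajectory on $[0,t_1]$ in the $\delta$-ball, with input $\bar u$ extended by zero, and let $|x_0|\le\delta$. Apply $u=\bar u+F(x-\bar x)$ until $t_1$ and $u=Fx$ afterward. Then $x_0$ is driven to rest, and*
$$\|x\|_\infty+\|u-\bar u\|_\infty+\int_0^\infty|u-\bar u|\,dt\le C_1\delta.$$

**Proof of Lemma 5:** On $[0,t_1]$, the error $e=x-\bar x$ obeys $\dot e=(A+BF)e+O((\delta+|e|)|e|)$. A quadratic Lyapunov function gives $|e(t)|\le C\delta e^{-\gamma t}$, with $C,\gamma>0$ independent of $t_1$ and $\bar x$. The same argument applies after $t_1$ with $\bar x=0$. $\square$

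**Proof of Corollary 1:** Lemma 5 with $t_1=0$ gives $\rho(x_0)=O(|x_0|)$. Fix $c\in\mathbb R^m$. Since $A$ is invertible, for small $\sigma>0$ there is $\bar x=O(\sigma)$ with $f(\bar x)+\sigma Bc=0$. Track this constant trajectory for time $1/\sigma$, starting from $0$. By Lemma 5, this produces a loop with $|x|=O(\sigma)$, $|q|\le|c|+O(\sigma)$ and net charge $c+O(\sigma)$. Given $\varepsilon$ and $\lambda\neq0$, the choice $c=\varepsilon\lambda/(2|\lambda|)$ shows that the system is not rectifying. The sufficiency proof of Theorem 1 treats each initial state separately, so (i) follows.

In (ii), only sufficiency needs proof. The pair $(A,AB)$ is controllable. Hence $q\mapsto\int_0^Te^{A(T-s)}ABq(s)\,ds$ maps $C_c^\infty((0,T);\mathbb R^m)$ onto $\mathbb R^n$. This map is the derivative at $0$ of the one-cycle endpoint map of (3). Restrict it to an $n$-dimensional subspace on which it is bijective. The implicit function theorem then gives a neighborhood of $0$ in which any two states can be joined by one balanced cycle.

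Lemma 2 steers any $x_0$ into this neighborhood in whole cycles. The time-reversed system satisfies the same hypotheses, so any $x_f$ can be reached from this neighborhood in whole cycles. $\square$

**Proof of Theorem 2:** *(a) implies (c).* For small $\delta$, Lemmas 5 and 2 provide, for each point of the $\delta$-ball, a balanced input lasting whole cycles that keeps $|x|\le\varepsilon/2$ and ends with $|x|\le\delta/2$. For nearby initial states and small $|d|$, the same input keeps $|x|\le\varepsilon$ and ends in the $\delta$-ball. By compactness, finitely many inputs suffice for the whole ball and all small $|d|$. Concatenating them gives (c).

*(c) implies (b).* The total input $d+u$ has charge $dpT$ at time $pT$, and $d$ may have either sign.

*(b) implies (a).* Fix $\varepsilon$, and choose a small $\delta$ with $C_1\delta<\varepsilon/2$. Take a segment in the $\delta$-ball with total charge above $\varepsilon/2$. It contains a subsegment along which the charge goes from $0$ to $\varepsilon/2$ without leaving $[0,\varepsilon/2]$. Tracking this subsegment from $0$ gives an $\varepsilon$-loop with positive net charge. A negative net charge is obtained in the same way.

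*The frequency test.* Let $P$ be the orthogonal projection onto $b^\perp$. The vector $\xi_\omega$ spans the kernel of $P(\mathrm i\omega I-A)$, which has constant rank $n-1$. After division by $\mathrm i\omega$, this matrix tends to $P$ as $\omega\to\infty$. Hence $\Pi$ is continuous on $[0,\infty]$. Along every trajectory,
$$q(t)=\phi^\top\big(x(t)-x(0)\big)-\int_0^t\phi^\top f(x)\,ds,\qquad\phi^\top f(x)=\tfrac12x^\top Sx+o(|x|^2).\tag{16}$$

Suppose first that $\Pi$ takes both signs. By continuity, it does so on $(0,\infty)$. Fix $\omega\in(0,\infty)$ with $\Pi(\omega)\neq0$, and define $v\in\mathbb C$ by $(\mathrm i\omega I-A-bF)\xi_\omega=bv$. Apply $u=Fx+\sigma\operatorname{Re}(ve^{\mathrm i\omega t})$ from $x(0)=\sigma\operatorname{Re}\xi_\omega$. Since $A+bF$ is Hurwitz,
$$x(t)=\sigma\operatorname{Re}(\xi_\omega e^{\mathrm i\omega t})+O(\sigma^2)$$
uniformly in $t\ge0$. The mean of $\phi^\top f(x)$ over each period is therefore $\sigma^2(\Pi(\omega)/4+o(1))$ as $\sigma\to0$. By (16), for small $\sigma$ the charge diverges with the sign of $-\Pi(\omega)$. Both signs occur, which proves (b).

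Suppose next that $\Pi>0$ on $[0,\infty]$; the negative case is symmetric. We claim that there are $c,C>0$ with
$$\xi^*S\xi+C|P(\mathrm i\omega I-A)\xi|^2\ge c|\xi|^2\qquad(\omega\in\mathbb R,\ \xi\in\mathbb C^n).\tag{17}$$
By conjugation it suffices to consider $\omega\ge0$. If (17) fails, there are unit vectors $\xi_k$ and numbers $\omega_k$ with $P(\mathrm i\omega_kI-A)\xi_k\to0$ and $\limsup\xi_k^*S\xi_k\le0$. A subsequence converges to a pair $(\omega,\xi)$ with $\omega\in[0,\infty]$ and $\xi\in\mathbb C\xi_\omega$. Then $\Pi(\omega)\le0$, a contradiction.

Now take a segment on $[0,t_1]$ in the $\varepsilon$-ball. Let $\mu(t):=\min\{1,t,t_1-t\}$, and let $y:=\mu x$, extended by zero. Since $Pb=0$,
$$|P(\dot y-Ay)|\le\varepsilon|\dot\mu|+C\varepsilon|y|.$$
Apply (17) to the Fourier transform of $y$. As $\int\dot\mu^2\le2$, Plancherel's theorem gives, for small $\varepsilon$,
$$\int y^\top Sy\,dt\ge\frac c2\int|y|^2dt-C\varepsilon^2.$$
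For small $\varepsilon$ we also have $\mu^2\phi^\top f(x)\ge\frac12y^\top Sy-\frac c4|y|^2$. Since $\mu=1$ outside a set of length at most $2$, it follows that $\int_0^{t_1}\phi^\top f(x)\,dt\ge-C\varepsilon^2$, with $C$ independent of the segment. By (16), the total charges are bounded above, so (b) fails. $\square$

## Appendix B Proofs in Section 4

**Proof of Lemma 3:** For $0<r<Q$, let $D(r):=\operatorname{Leb}\{\psi>r\}$. The Lipschitz bound gives
$$\{\psi>r\}\subseteq\Big(\frac r{2Q},\,1-\frac r{2Q}\Big),\tag{18}$$
so $D(r)\le1-r/Q$.

Let $r<r'<Q$ with $D(r')>0$, and put $\Delta:=(r'-r)/Q$. The waveform crosses the band $(r,r']$ upward and downward, and each crossing takes time at least $\Delta/2$. Hence $D(r')\le D(r)-\Delta$, and
$$G_\psi(r')\le\frac{D(r)-\Delta}{1-r/Q-\Delta}\le\frac{D(r)}{1-r/Q}=G_\psi(r).$$
Thus $G_\psi$, extended by zero for $r\ge Q$, is nonincreasing and right-continuous on $(0,\infty)$. It vanishes for $r\ge\max\psi$. It is therefore the tail function of a measure on $(0,\max\psi]$ with total mass $\operatorname{Leb}\{\psi>0\}$.

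The same argument for $-\psi$ gives a measure on $[\min\psi,0)$ with mass $\operatorname{Leb}\{\psi<0\}$. Placing the remaining mass at $0$ defines $\nu_\psi$ and proves the representation. Since $|G_\psi|\le1$,
$$2\|G_\psi\|_{L^1}\le2(\max\psi-\min\psi)\le\int_0^1|\psi'|\,ds.$$

Finally, suppose that $\nu_\psi$ is the point mass at $a>0$. For each $r\in(0,a)$, the two sets in (18) have equal measure. By continuity, $\psi\ge r$ on that interval, and hence $\psi\ge\pi_a$. Also $\psi\le a$, because $G_\psi$ vanishes above $a$. Together with the Lipschitz bound, this gives $\psi\le\pi_a$. The case $a<0$ is symmetric. $\square$

## Appendix C Proofs in Sections 5 and 6

If $A$ is invertible, the pair $(A,AB)$ is similar to $(A,B)$. Under the hypotheses of Theorems 4 and 5, we can therefore fix $K$ such that $A+ABK$ is Hurwitz.

**Proof of Theorem 4:** Switching to $u=Fx$ near the origin shows that $U_0<\infty$. Clearly $U(T)\ge U_0$. Fix $\eta>0$.

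*Step 1: a local controller, uniform in $T$.* Suppose that $q(H)=0$ and $|x(H)|\le r$ at some time $H$. Define $\chi_1$ by (4), with a parameter $\theta_1$ and with $T\mathbb Z\cup\{H\}$ in place of $T\mathbb Z$. Then
$$\int_H^t(1-\chi_1)\,ds\le\theta_1(t-H+3).$$
For $t\ge H$ set $q=\chi_1Kz$, which vanishes at $H$ and at all cycle boundaries. By (3),
$$\dot z=(A+ABK)z-(1-\chi_1)ABKz+O(|z|^2).$$
Near $0$, a quadratic Lyapunov function $W$ for $A+ABK$ satisfies $\dot W\le(-2\gamma+C_2(1-\chi_1))W$ for some $\gamma,C_2>0$. Take $\theta_1:=\min\{1/2,\gamma/C_2\}$. For small $r$,
$$W(t)\le e^{3\gamma}e^{-\gamma(t-H)}W(H).$$
Hence $x\to0$. The input $u=\dot\chi_1Kz+\chi_1K\dot z$ satisfies $|u|\le C_3(1+1/T)r$. None of these constants depends on $T$ or $H$. Fix a small $r$ with $C_3r\le\eta$.

*Step 2: a maneuver with zero total charge.* Follow an input with $|u|\le U_0+\eta$ that drives $x_0$ to rest. Switch to $u=Fx$ once the resulting current stays below $\eta$. The charge then converges to some $c$.

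For small $\sigma>0$, wait until $|x|,|q-c|\le\sigma$. Then track, for time $1/\sigma$, the equilibrium $\bar x=O(\sigma)$ with input $-\sigma c$. By Lemma 5, the current is $O(\sigma)$, and at the end $x$ and $q$ are $O(\sigma)$. Cancel the remaining charge by a constant current over one time unit. For small $\sigma$, this gives an input on some interval $[0,H]$ with
$$|u|\le U_0+\eta,\qquad q(H)=0,\qquad|x(H)|\le r/2.\tag{19}$$

*Step 3: proof of (i).* If $T\ge H$, this input already satisfies (2) on $[0,H]$. If $T<H$, apply Lemma 1 with a fixed small $\theta$. The new input has zero charge at $H$ and gives $|x(H)|\le r$. Since $\max\{1,1/T\}\le(H+1)/T$, its amplitude is at most $U_0+\eta+C/T$. In both cases, continuing with Step 1 proves (i).

*Step 4: proof of (ii).* By the converse Lyapunov theorem (Wilson, 1969), the basin carries a smooth function $W\ge0$ with compact sublevel sets, which vanishes exactly on the attractor and satisfies $\nabla W\cdot f<0$ elsewhere. The origin is an equilibrium outside the attractor, so it is not in the basin.

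The compact set $\Omega:=\{W\le W(x_0)+1\}$ thus excludes $0$, and $\nabla W\cdot f$ is uniformly negative on its boundary. Hence there is $c>0$ such that $\Omega$ is forward invariant for (1) when $|u|\le c$, and for (3) when $|q|\le c$. The first property gives $U_0\ge c$. A balanced input satisfies $|q|\le T\|u\|_\infty/2$ and $x(pT)=z(pT)$, so the second gives $U(T)\ge2c/T$. Together with (i), this proves (12). $\square$

**Proof of Lemma 4:** Let $T\le1$, and let $x_p:=x(pT)$ be so small that $|Kx_p|\le Q_1$. During the cycle, $|q|\le|K||x_p|$. By (3), $|x|\le C|x_p|$ and $|z-x_p|\le CT|x_p|$. The mean of $\pi_a$ is $a(1-|a|/(2Q))$. Therefore, uniformly in $Q\ge Q_1$,
$$x_{p+1}=\big(I+T(A+AbK)\big)x_p+O\big(T(T+|x_p|)|x_p|\big).$$
For small $T$ and $|x_p|$, this map decreases a quadratic Lyapunov norm for $A+AbK$ by a factor of at most $1-\gamma T$, for some $\gamma>0$. Induction on $p$ completes the proof. $\square$

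**Proof of Theorem 5:** With $a=Kz$, system (13) becomes $\dot z=(A+AbK)z+O(|z|^2)$, uniformly in $Q\ge1$. So it can be driven to $0$ from a ball whose radius does not depend on $Q\ge1$. The maneuver (19), with $r$ small, ends in the interior of this ball. On bounded sets of $(z,a)$, the right side of (13) equals $f(z+ab)+O(1/Q)$. Taking $a(t)=q(t)$ from that maneuver and $Q$ large proves $Q_0<\infty$. In the situation of Theorem 4(ii), $\Omega$ is forward invariant for (13) when $Q$ is small, so $Q_0>0$.

*Proof of (i).* Take $r$ from Lemma 4 with $Q_1=Q$. For some $Q'<Q$, a trajectory of (13) with parameter $Q'$ reaches $|z|<r/2$ at some time $H$. After an approximation in $L^1$, we may assume that its control $a$ is continuous.

Apply gapped pulses of amplitude $2Q'/T$ with charges $a(pT)$. By (10), applied after a cutoff, their boundary states form a convergent Euler scheme for this trajectory. Hence $|x(NT)|<3r/4$ for $N=\lfloor H/T\rfloor$ and small $T$. These waveforms belong to $\Psi_Q$. Theorem 3 converts them into gapped pulses of amplitude $2Q/T$ with $|x(NT)|\le r$, for small $T$. The trajectories on $[0,NT]$ are bounded uniformly in $T$. Continuing with Lemma 4 gives (i).

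*Proof of (ii).* Since $Q<Q_0$, there is $r>0$ such that all trajectories of (13) from $x_0$ satisfy $|z|\ge2r$. Fix $H$, and let $R$ bound the solutions of (3) on $[0,H]$. Cut $f$ off outside the ball of radius $R+|b|Q+1$.

By (8), the boundary states of any admissible input are within $C\sqrt T$ of those of a train of gapped pulses. By (10) and Gronwall's inequality, the latter are within $CT$ of the solution of the cut-off system (13) with $a(t)=a_p$ on the $p$th cycle. The constants do not depend on the input. For small $T$, this solution stays in $|z|\le R+1$, so it also solves the original system (13). Hence $|x(pT)|\ge2r-C\sqrt T\ge r$. $\square$

**Proof of Theorem 6:** *Proof of (i).* The feedback $u=I_{\rm ion}(V,w)-I_{\rm app}-C_m(V-V_{\rm e})$ makes $V-V_{\rm e}$ decay exponentially from every initial state. Each gating equation reads
$$\dot w_j=-(\alpha_j+\beta_j)(V)\,\big(w_j-w_{\infty,j}(V)\big),$$
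so $w\to w_\infty(V_{\rm e})$. The linearized closed loop is triangular with negative diagonal. Hence $(A,b)$ is stabilizable, and Condition (i) of Theorem 1 holds. The constant trajectories $(V,w_\infty(V))$ with input $J(V)$ verify property (b) of Theorem 2. Theorem 1 now applies.

*Proof of (ii).* Translate the voltage so that $V_{\rm e}=0$. Write (15) as $a_p=Kx(pT)$, and first consider the ideal loop $\dot z=f(z+bKz)$. Its voltage is $v=\kappa z_1$, and its gating variables remain in $[0,1]^k$. With $y:=w-w_\infty(v)$,
$$C_m\dot v=-\kappa\big(J(v)+O(|y|)\big),\qquad\dot y_j=-(\alpha_j+\beta_j)(v)\,y_j-w_{\infty,j}'(v)\,\dot v.$$
Choose $v_0,c>0$ such that $vJ(v)\ge cv^2$ and $\alpha_j+\beta_j\ge c$ for $|v|\le v_0$. In that range, the function $W:=C_mv^2/\kappa+\Lambda|y|^2$ satisfies
$$\dot W\le-2cv^2+C|v||y|-2c\Lambda|y|^2+C\Lambda\kappa|y|(|v|+|y|),$$
with $C$ independent of $\Lambda$ and $\kappa$. Choosing $\Lambda$ large and then $\kappa$ small gives $\dot W\le-c(v^2+|y|^2)$.

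Initially $W\le C_m\kappa R^2+\Lambda k$. Hence $v^2\le\kappa^2R^2+\kappa\Lambda k/C_m<v_0^2$ at all times, if $\kappa$ is small. For such a fixed $\kappa$, the ideal loop converges exponentially, uniformly over the given initial set. That set is a neighborhood of $x_{\rm e}$, so $A+AbK$ is Hurwitz.

Let $r$ be the radius given by Lemma 4 for $Q\ge1$. Choose $H$ such that all these ideal trajectories lie within $r/2$ of $x_{\rm e}$ from time $H$ on. On bounded sets, (10) and (13) show that the actual boundary states obey
$$x_{p+1}=x_p+Tf(x_p+bKx_p)+O(T^2+T/Q).$$
By Gronwall's inequality, they stay within $O(T+1/Q)$ of the ideal loop on $[0,H+1]$. For large $Q$ and small $T$, it follows that $|a_p|\le Q$ and that the state comes within $r$ of $x_{\rm e}$ at a cycle boundary. Lemma 4 completes the proof. $\square$
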